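\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{\huge Block embeddings for computing functions of independent sparse sources over a CQ-MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured codes compute a bivariate function over a classical-quantum multiple access channel (CQ-MAC) by embedding it in a finite field, one letter at a time, and decoding a sum. We ask whether embedding a block of letters can be cheaper. We answer this for independent sources in which all letters but one have probability of order $\eps\to0$, and for every function with distinct rows and distinct columns. To leading order, any letterwise embedding then costs as much as sending both sources. We show that block codes built from progression-free sets can save up to half of this cost, and we determine the leading-order rate region when the prime is allowed to grow. For the logical OR of sources that are mostly $1$, the number of channel uses is asymptotically optimal over noiseless integer adders, and asymptotically within a factor $1.089$ of optimal over binary covariant CQ-MACs. In a fixed characteristic $q$, zero-error embedding is governed by the cap-set constant $\theta_q$: as $n/k\to\infty$, the least $m$ for which intersection of subsets of $[n]$ of size at most $k$ embeds in $\FF_q^m$ is $(1+o(1))\log\binom nk/\log\theta_q$.
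\end{abstract}

\section{Introduction}
Two senders observe IID sequences $S_1^n$ and $S_2^n$ and choose the inputs of a classical-quantum multiple access channel (CQ-MAC). A receiver measures the output and must recover $f(S_{1i},S_{2i})$ for every $i$, with vanishing probability of error. We are interested in how many channel uses this requires when the channel is good at adding and $f$ is not a sum.

The standard method turns $f$ into a sum. K\"orner and Marton \cite{KM} showed how to compress a sum directly, and Nazer and Gastpar \cite{NG} how to compute it over an additive channel. Krithivasan and Pradhan \cite{KP} treated general functions by writing $f(s_1,s_2)=g(h_1(s_1)\oplus h_2(s_2))$ in an abelian group. This was combined with nested coset codes in \cite{PP} for classical channels and in \cite{APP} for CQ-MACs. Sohail, Atif, Pradhan and Padakandla \cite{SAPP} enlarged the resulting sufficient conditions by adding an unstructured layer of Ahlswede--Han type \cite{AH}. Their receiver decodes two private messages and one sum. Their illustration of an embedding is the logical OR, placed in $\FF_3$.

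However, although the codes in \cite{SAPP} are long, the maps $h_1,h_2$ act on one letter at a time. The receiver then learns much more than $f$. For the OR of two sources that are mostly $1$, it learns every position at which either source is $0$, when it needs only those at which both are. Is this the price of using a sum, or only the price of embedding letter by letter? Related work does not settle the question. The authors in \cite{KND} show that for most pairs of a function and a deterministic channel nothing beats sending both sources. Malak \cite{Mal} applies nonlinear maps before K\"orner--Marton coding to compute inner products and matrix products.

We answer the question for independent sparse sources. Call a rare letter \emph{hidden} if it has no effect on $f$ when the other source shows its common letter. Each sender cuts its sequence into blocks and tells the receiver which blocks are occupied, which is cheap. The expensive part is the position of a letter within its block. We represent the position of a hidden letter by a point of Behrend's progression-free set \cite{Beh}. The sum of two such points shows whether the positions agree and, if so, where they are. It costs little more to describe than one point. One difficulty remains: the two senders mostly occupy different blocks, and neither knows the other's. We resolve it by letting each sender solve a linear system, so that both store their points in the same short vector.

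The ingredients have been used elsewhere. Progression-free sets entered communication protocols in \cite{CFL}, and our use of carry bits resembles that in \cite{LS}. Storage by a linear system is the retrieval structure of \cite{DP}, which is applied to private set intersection in \cite{OKVS}. Our basic converse adapts an argument of Han and Kobayashi \cite{HK}.

The contributions are as follows. Theorem~\ref{thm:region} gives the leading-order region of private and sum rates for independent sparse sources, as the prime grows. Its total rate is below that of \cite{SAPP} in leading order exactly when both sources have hidden letters, and the ratio can be two. Theorems~\ref{thm:cap} and \ref{thm:entropy} concern zero-error embeddings of OR in a fixed characteristic. The first finds their asymptotically least dimension, and the second shows that a loss persists when cost is measured by entropy. Theorem~\ref{thm:channel} transfers the results to covariant CQ-MACs and integer adders. We do not determine the optimal constant for a fixed prime under vanishing error, and we claim no gain for dense or dependent sources.

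\section{Preliminaries and Notation}
\noindent\textbf{Notation:} Logarithms are binary, $h_b$ is the binary entropy, $[n]=\{1,\dots,n\}$, and $q$ is a prime. Addition in $\FF_q^m$ is written $\oplus$. Quantum entropies are as in \cite{Wil}.

Fix finite alphabets $\mathcal S_1,\mathcal S_2$, each containing $0$ and at least one other letter, and a function $f$ on $\mathcal S_1\times\mathcal S_2$. We call $f$ \emph{reduced} if the rows $f(s,\cdot)$ are distinct and the columns $f(\cdot,s)$ are distinct. An encoder can always merge letters that $f$ does not distinguish. Put $F=f(S_1,S_2)$.

\begin{definition}\label{def:sparse}
The sources are \emph{independent and sparse} if $S_1,S_2$ are independent and $P(S_j=s)=\eps\lambda_j(s)$ for $s\ne0$, where the $\lambda_j(s)>0$ are fixed and $\eps$ is small. A letter $s\ne0$ of $\mathcal S_1$ is \emph{hidden} if $f(s,0)=f(0,0)$, and similarly for $\mathcal S_2$. Define
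\[
L=\log\frac1\eps,\qquad \lambda_j=\sum_{s\neq0}\lambda_j(s),\qquad u_j=\sum_{s\text{ hidden}}\lambda_j(s),\qquad \Lambda=\lambda_1+\lambda_2-\min\{u_1,u_2\}.
\]
\end{definition}

\begin{remark}
After exchanging $0$ and $1$, the OR of sources that are mostly $1$ becomes the AND of sources that are mostly $0$. We use the second form from now on. For AND, $u_j=\lambda_j$ and $\Lambda=\max\{\lambda_1,\lambda_2\}$.
\end{remark}

\begin{definition}\label{def:code}
A source code of length $n$ and rates $(R,R_1,R_2)$ over $\FF_q$ has two encoders and a decoder. Encoder $j$ maps $S_j^n$ to a private message $P_j$ with at most $2^{nR_j}$ values and a vector $M_j\in\FF_q^l$, where $l\log q\le nR$. The decoder estimates $F^n$ from $(P_1,P_2,M_1\oplus M_2)$. Let $\mathscr R^*(q)$ be the closure of the set of triples for which the block error probability can be made to vanish as $n\to\infty$.
\end{definition}

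The triple $(P_1,P_2,M_1\oplus M_2)$ is what the 4-to-3 channel code of \cite{SAPP} delivers. Private rate can always be \emph{moved} to the sum link, by appending coordinates in which only one encoder is nonzero.

We often use the following estimate. Suppose $X$ has a bounded number of values and differs from one of them with probability $p=a\eps+O(\eps^2)$, where $a\ge0$ is fixed. Since $h_b(p)\le H(X)\le h_b(p)+O(p)$,
\begin{equation}\label{eq:ent}
H(X)=a\eps L+O(\eps).
\end{equation}

A \emph{letterwise embedding} is a sum $S=h_1(S_1)\oplus h_2(S_2)$ that determines $F$. The source region $\mathscr R_s$ of \cite{SAPP} is the convex closure of triples that satisfy, among other constraints, $R\ge H(S|W_1W_2Q)$ and $R_1+R_2\ge I(S_1S_2;W_1W_2|Q)$. Here $W_1,W_2$ are auxiliary variables and $Q$ is independent of the sources. We first record the limit of that approach.

\begin{prop}\label{prop:letter}
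Let $f$ be reduced and the sources independent and sparse. For every letterwise embedding and every triple in $\mathscr R_s$,
\[
R+R_1+R_2\ \ge\ H(S)=(\lambda_1+\lambda_2)\eps L+O(\eps).
\]
\end{prop}
\begin{proof}
The total rate is at least $H(S|W_1W_2Q)+I(S;W_1W_2|Q)=H(S)$. The maps $h_j$ are injective, because $f$ is reduced and all pairs of letters occur. Hence $S\ne h_1(0)\oplus h_2(0)$ whenever exactly one source letter is nonzero, and \eqref{eq:ent} applies.
\end{proof}

To leading order this is $H(S_1,S_2)$. Our aim is to find how much of it can be saved.

\section{Main Results}
\subsection{Source coding with a sum link}
\begin{definition}
Let $\mathscr O$ be the set of nonnegative triples $(r,r_1,r_2)$ such that
\[
r+r_1\ge\lambda_1,\qquad r+r_2\ge\lambda_2,\qquad r+r_1+r_2\ge\Lambda .
\]
\end{definition}

\begin{theorem}\label{thm:region}
Let $f$ be reduced and the sources independent and sparse. There are $C,\eps_0>0$, depending only on $f$ and the $\lambda_j(s)$, such that the following hold for $\eps<\eps_0$.
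\begin{enumerate}
\item[(a)] For every prime $q$, each triple in $\mathscr R^*(q)$ satisfies
\[
R+R_j\ge\lambda_j\eps L-C\eps\quad(j\in[2]),\qquad R+R_1+R_2\ge\Lambda\eps L-C\eps .
\]
\item[(b)] For every prime $q\le2^{\sqrt L}$ and every $(r,r_1,r_2)\in\mathscr O$,
\[
\eps L\,(r+\delta,\ r_1+\delta,\ r_2+\delta)\in\mathscr R^*(q),\qquad\text{where }\delta=C/\log q .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:region}.\end{proof}

A prime between $2^{\sqrt L-1}$ and $2^{\sqrt L}$ gives $\delta=O(L^{-1/2})$. Thus $\bigcup_q\mathscr R^*(q)$, divided by $\eps L$, converges to $\mathscr O$.

\subsection{Zero-error block embeddings in a fixed characteristic}
The AND of two binary sequences is the intersection of their supports.

\begin{definition}
A \emph{block embedding} of a family $\mathcal F$ of subsets of $[n]$ in $\FF_q^m$ is a pair of maps $h_1,h_2:\mathcal F\to\FF_q^m$ such that $h_1(A)\oplus h_2(B)$ determines $A\cap B$ for all $A,B\in\mathcal F$. Let $m_q(n,k)$ be the least such $m$ for the family of sets of size at most $k$. Put
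\[
\theta_q=\min_{x>0}\,(1+x+\dots+x^{q-1})\,x^{-(q-1)/3},\qquad \gamma_q=\frac{\log q}{\log\theta_q}.
\]
\end{definition}

The number $\theta_q$ is the constant in the cap-set bound \cite{EG}. We have $\theta_q<q$, since the minimized function has value $q$ and positive slope at $x=1$. We also have $\theta_q\ge q/3$, since for every $x$ at least $q/3$ of its terms are at least $1$. Hence $\gamma_q>1$ and $\gamma_q\to1$. Numerically, $\gamma_2=1.0889\ldots$ and $\gamma_3=1.084\ldots$.

\begin{theorem}\label{thm:cap}
Fix a prime $q$ and let $\ell=\log(n/k)\to\infty$. Uniformly in $k\ge1$,
\[
m_q(n,k)=\frac{k\ell}{\log\theta_q}\,\big(1+O_q(\ell^{-1/3})\big),\qquad\text{so that}\qquad q^{m_q(n,k)}=\binom nk^{\gamma_q+o(1)} .
\]
The least prime $p$ for which the same family embeds in $\FF_p$ is $\binom nk^{1+o(1)}$.
\end{theorem}
\begin{proof}See Section~\ref{sec:cap}.\end{proof}

The scheme of \cite{SAPP} pays for the entropy of the sum, which can be less than the logarithm of the size of the group. Let $A,B$ be independent subsets of $[n]$, each containing every element independently with probability $\eps$. Let $E_q(\eps)$ be the infimum of $\frac1nH(h_1(A)\oplus h_2(B))$ over all $n,m$ and all block embeddings of the family of all subsets of $[n]$ in $\FF_q^m$. Letterwise embeddings give $(2-o(1))h_b(\eps)$.

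\begin{theorem}\label{thm:entropy}
For each prime $q$ there is $c_q>0$ such that $E_q(\eps)\ge(1+c_q)h_b(\eps)$ for all $\eps\in(0,1)$. As $\eps\to0$, we have $E_q(\eps)\le(\gamma_q+o(1))h_b(\eps)$. In particular $\inf_qE_q(\eps)/h_b(\eps)\to1$, and no fixed characteristic attains this limit.
\end{theorem}
\begin{proof}See Section~\ref{sec:entropy}.\end{proof}

\subsection{Decoding $f$ over a CQ-MAC}
\begin{definition}
A CQ-MAC with inputs in $\FF_q$ is \emph{covariant} if $\rho_{x_1x_2}=U^{x_1+x_2}\rho\,U^{-(x_1+x_2)}$ for a state $\rho$ and a unitary $U$ with $U^q=I$. Let $\chi$ be the Holevo capacity of $x\mapsto U^x\rho U^{-x}$, which is attained by the uniform input. The \emph{$D$-ary adder}, $D\ge2$, has inputs in $\{0,\dots,D-1\}$ and outputs their integer sum. For a given channel, $\kappa^*$ is the infimum of the numbers of channel uses per source letter at which $F^n$ can be reconstructed with vanishing error.
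\end{definition}

\begin{theorem}\label{thm:channel}
Let $f$ be reduced and the sources independent and sparse. Fix the channel and let $\eps\to0$.
\begin{enumerate}
\item[(a)] For a covariant CQ-MAC over $\FF_q$ with $\chi>0$,
\[
\Lambda-o(1)\ \le\ \frac{\chi\kappa^*}{\eps L}\ \le\ \Lambda+\frac{3C}{\log q}.
\]
If $f$ is AND, the ratio is also at most $\gamma_q\Lambda+o(1)$.
\item[(b)] For the $D$-ary adder and $f$ equal to AND, $\kappa^*=(1+o(1))\max\{\lambda_1,\lambda_2\}\,\eps L/\log D$.
\item[(c)] Recovering $S^n$ for a letterwise embedding takes at least $(\lambda_1+\lambda_2-o(1))\eps L/\chi$ uses per letter in case (a). The same holds in case (b) with $\log(2D-1)$ in place of $\chi$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:channel}.\end{proof}

\subsection{Example}
The gain is already visible with an explicit embedding at a finite value of $\eps$.

\begin{example}
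Take the qubit channel of \cite[Example~1]{SAPP}, without its input cost constraint. Its two outputs have Bloch vectors $(0,-0.091,\pm0.909(1-2\eta))$, with the sign given by $x_1\oplus x_2$. It is covariant over $\FF_2$, with $U$ the Pauli matrix $Y$. At $\eta=0.467$ its capacity is $\chi\approx2.605\times10^{-3}$.

Let $f$ be the AND of independent Bernoulli$(\eps)$ sources with $\eps=10^{-4}$, and allow one channel use per letter. A letterwise embedding can identify only the pairs $(0,1)$ and $(1,0)$. Therefore, in any field,
\[
H(S)\ge2h_b(\eps)-2\eps(1-\eps)\approx2.746\times10^{-3}>\chi ,
\]
and the schemes of \cite{APP,SAPP} fail.

Now use blocks of length $N=1024$, with positions indexed by $\FF_{1024}$. Let $\nu(a)=a^{33}$ be the norm to $\FF_{32}$ and fix $\omega\in\FF_{32}\setminus\{0,1\}$. Define $x_a=\omega\,(a,\nu(a))$ and $y_a=(1+\omega)(a,\nu(a))$, viewed in $\FF_2^{15}$. The identity
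\[
\nu(\omega a+(1+\omega)b)+\omega\nu(a)+(1+\omega)\nu(b)=\omega(1+\omega)\,\nu(a+b)
\]
shows that $x_a\oplus y_b=x_c\oplus y_c$ only if $a=b=c$.

Each encoder privately sends its sequence of blocks, with all blocks of weight one replaced by a single symbol. Let $G_i$ be a uniformly random $15\times l$ binary matrix for each block $i$. Encoder 1 solves $G_iM_1=x_a$ when block $i$ has a single $1$ at position $a$, and $G_iM_1=0$ when it has larger weight. Empty blocks impose no equation. Encoder 2 does the same with $y_a$. If both blocks have weight one, $G_i(M_1\oplus M_2)$ gives their AND by the property above. If one has weight one and the other has larger weight, it gives the missing position. In all other cases the private messages suffice.

Put $p_1=N\eps(1-\eps)^{N-1}$ and $p_+=1-(1-\eps)^N$. The linear systems are solvable with high probability at any rate above $15p_+/N$, so we achieve
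\[
R=\frac{15p_+}N\approx1.426\times10^{-3},\qquad R_1=R_2=h_b(\eps)-\frac{10p_1}N\approx0.570\times10^{-3}.
\]
The total is below $2.57\times10^{-3}<\chi$. Moving all rate to the sum link and using \eqref{eq:sumrate} below, we see that $f$ is reconstructible.
\end{example}

\section{Proof of Theorem~\ref{thm:region}}\label{sec:region}
Implied constants in this section depend only on $f$ and the $\lambda_j(s)$. We begin with (b). For $q\le3$ it holds for large $C$ by sending both sources privately, so let $5\le q\le2^{\sqrt L}$. Put $N=\lceil1/(\eps L)\rceil$. The positions within a block are represented as follows.

\begin{prop}\label{prop:behrend}
For small $\eps$ there are an integer $d$ with $d\log q\le L+O(L/\log q)$, points $\beta_1,\dots,\beta_N\in\FF_q^d$, and a tag function $\tau$ on $\FF_q^d\times[N]$ with $2^{O(L/\log q)}$ values, such that:
\begin{enumerate}
\item[(i)] $\beta_a\oplus\beta_b=\beta_c\oplus\beta_c$ only if $a=b=c$;
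\item[(ii)] for all $g\in\FF_q^d$ and $a,b\in[N]$, the triple $(\beta_a\oplus g,\ b,\ \tau(g,b))$ determines whether $a=b$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:behrend}.\end{proof}

Fix $t$ with $0\le t\le\min\{u_1,u_2\}$. Split each sequence into $T=n/N$ blocks of length $N$. If $N$ does not divide $n$, the leftover letters are sent privately at no asymptotic cost.

\noindent\textbf{Distribution of Random Code:} Let $k=\lfloor t\eps n\rfloor$ and $l=kd+\lceil\sqrt n\rceil$. Choose $G_1,\dots,G_T\in\FF_q^{d\times l}$ independently and uniformly. Both encoders use the same matrices.

\noindent\textbf{Encoding:} A block is \emph{eligible} if it has exactly one nonzero letter and that letter is hidden. Encoder $j$ \emph{stores} its first $k$ eligible blocks, or all of them if there are fewer. It chooses $M_j\in\FF_q^l$ such that
\begin{equation}\label{eq:store}
G_iM_j=\beta_a\quad\text{for each stored block $i$, where $a$ is the position of its nonzero letter.}
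\end{equation}
The private message goes through the nonzero letters in order. For each, it gives the block index $i$, the value, and whether the block is stored. If the block is not stored, it also gives the position $b$ and the tag $\tau(G_iM_j,b)$.

\noindent\textbf{Decoding:} The decoder knows all unstored blocks, and the value of the nonzero letter in each stored block. For block $i$ it computes $z=G_i(M_1\oplus M_2)$. There are three cases.
\begin{enumerate}
\item Neither encoder stored block $i$. Then both source blocks are known.
\item Both stored it, with letters $s_1,s_2$ at positions $a,b$. Then $z=\beta_a\oplus\beta_b$. If $z=\beta_c\oplus\beta_c$ for some $c$, then $a=b=c$, so $F$ equals $f(s_1,s_2)$ at position $c$ and $f(0,0)$ elsewhere. Otherwise $a\ne b$, and $F=f(0,0)$ throughout the block because both letters are hidden.
\item Only one stored it, say encoder 1, with its letter at position $a$. Then $z=\beta_a\oplus G_iM_2$. Wherever $S_2=0$ we have $F=f(0,0)$. At each position $b$ where $S_2\ne0$, the tag decides whether $a=b$, and so determines both source letters.
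\end{enumerate}
Decoding is therefore correct whenever both systems \eqref{eq:store} are solvable and both private messages fit within their rates.

\noindent\textbf{Error Analysis:} The stored blocks depend only on the source. Hence the matrix of \eqref{eq:store} is uniformly random with at most $kd$ rows, and its rows are dependent with probability at most $q^{kd-l}\to0$. By averaging we can fix matrices for which the probability that either system is unsolvable tends to zero. As $n\to\infty$, the rate of the sum link tends to
\[
t\eps\,d\log q\le t\eps L+O(\eps L/\log q).
\]

The expected number of eligible blocks of source $j$ is
\[
TNu_j\eps(1-\lambda_j\eps)^{N-1}\ge u_j\eps n\,(1-\lambda_j/L).
\]
By the law of large numbers and $t\le u_j$, with probability tending to one there are at most $K=\lfloor(\lambda_j+1/L)\eps n\rfloor$ nonzero letters, of which at most $K'=(\lambda_j-t+O(1/L))\eps n$ are unstored. On this event the private message can be written with
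\[
\log\binom{T+K}{K}+K\log(2|\mathcal S_j|)+K'\big(\log N+O(L/\log q)\big)
\]
bits. Since $T\le\eps Ln$, the first two terms are $O(\eps n\log L)$. Also $\log N\le L$, and $\log L=O(L/\log q)$ because $\log q\le\sqrt L$. Therefore, for a suitable $C$ and $\delta=C/\log q$,
\begin{equation}\label{eq:line}
\eps L\,(t+\delta,\ \lambda_1-t+\delta,\ \lambda_2-t+\delta)\in\mathscr R^*(q).
\end{equation}

Given $(r,r_1,r_2)\in\mathscr O$, take $t=\min\{r,u_1,u_2\}$ and $\alpha_j=\max\{0,\lambda_j-t-r_j\}$. In \eqref{eq:line}, move rate $\alpha_j\eps L$ from private link $j$ to the sum link. It remains to check that $t+\alpha_1+\alpha_2\le r$. This is clear if both $\alpha_j$ vanish. If only $\alpha_j$ is positive, the left side is $\lambda_j-r_j\le r$. If both are positive, then $t<r$, so $t=\min\{u_1,u_2\}$ and the left side is $\Lambda-r_1-r_2\le r$. This proves (b).

\noindent\textbf{Converse:} Let $Y$ be the classical or quantum system held by a decoder, with state $\sigma(s_1^n,s_2^n)$. Call the code \emph{shiftable} if, for all $s_2^n$ and $\tilde s_2^n$, some quantum channel maps $\sigma(s_1^n,s_2^n)$ to $\sigma(s_1^n,\tilde s_2^n)$ for every $s_1^n$, and the same holds with the users exchanged.

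\begin{prop}\label{prop:converse}
Let $f$ be reduced and the sources independent with full support. Any sequence of shiftable codes with vanishing error satisfies
\[
I(S_1^n;Y|S_2^n)\ge nH(S_1)-o(n),\qquad I(S_1^nS_2^n;Y)\ge n\big(H(S_1)+I(S_2;F)\big)-o(n),
\]
and the same bounds with the users exchanged.
\end{prop}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

A code as in Definition~\ref{def:code} is shiftable: replace $P_2$, subtract the old $M_2$ and add the new one. Hence $R+R_1\ge H(S_1)$ and $R+R_1+R_2\ge H(S_1)+I(S_2;F)$. By \eqref{eq:ent}, up to errors $O(\eps)$,
\[
H(S_1)=\lambda_1\eps L,\qquad H(F)=(\lambda_1-u_1+\lambda_2-u_2)\eps L,\qquad H(F|S_2)=(\lambda_1-u_1)\eps L .
\]
These and their symmetric versions give
\begin{equation}\label{eq:Lambda}
\max\{H(S_1)+I(S_2;F),\ H(S_2)+I(S_1;F)\}=\Lambda\eps L+O(\eps),
\end{equation}
which proves (a).

\section{Proof of Theorem~\ref{thm:cap}}\label{sec:cap}
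A \emph{tri-colored sum-free set} of size $N$ is a family of pairs $(x_a,y_a)$, $a\in[N]$, such that
\begin{equation}\label{eq:sumfree}
x_a\oplus y_b=x_c\oplus y_c\quad\text{only if}\quad a=b=c .
\end{equation}
In particular the $x_a$ are distinct, and so are the $y_a$. We use two known results. In $\FF_q^d$, such a set has size at most $3\theta_q^d$ \cite{BCC} (see \cite[Theorem~1]{KSS}). Conversely, there are such sets of size $\theta_q^d\,2^{-O_q(\sqrt d)}$, by \cite[Theorem~2]{KSS}, whose proof is completed in \cite{Peb}. Implied constants in this section depend only on $q$.

\noindent\textbf{Converse:} Let $A,B,A'$ have exactly $k$ elements. If $h_1(A)\oplus h_2(B)=h_1(A')\oplus h_2(A')$, then $A\cap B=A'$, and hence $A=B=A'$. So the pairs $(h_1(A),h_2(A))$ with $|A|=k$ satisfy \eqref{eq:sumfree}. This gives $2^{k\ell}\le\binom nk\le3\theta_q^m$.

For the upper bound, the sets may be clustered arbitrarily, so one level of blocks is not enough. Put $J=\lceil\ell^{1/3}\rceil$ and $N=\lceil2^{\ell/J}\rceil$, and identify $[n]$ with a subset of $[k]\times[N]^J$. Take pairs $(x_a,y_a)$, $a\in[N]$, satisfying \eqref{eq:sumfree} in $\FF_q^d$, with $d\log\theta_q=\log N+O(\sqrt{\log N})$. Then $l=kJd$ satisfies
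\begin{equation}\label{eq:l}
l\log\theta_q=k\ell+O(k\ell^{2/3}).
\end{equation}

The prefixes $(i,a_1,\dots,a_t)$, $0\le t\le J$, of the elements of $A$ form a forest whose leaves are the elements of $A$. A child is labelled by its last entry, and children are ordered by label. There are at most $kJ$ internal nodes. Call an internal node \emph{thin} if it has one child and \emph{branching} otherwise. If $c_v$ is the number of children of $v$, then $\sum_v(c_v-1)\le k$ over the internal nodes. Hence the branching nodes have at most $2k$ children in total.

The \emph{skeleton} of $A$ consists of its set of roots, the shape of its ordered forest, and the labels of the children of branching nodes. It can be described in $O(kJ+k\log N)=O(k\ell^{2/3})$ bits. The remaining labels will be stored in a linear system.

\begin{prop}\label{prop:rank}
There are matrices $G_v\in\FF_q^{d\times l}$, one for each possible internal node $v$, and $e=O(\sqrt{k\ell})$ with the following property. For every $A$ with $|A|\le k$, and any targets $z_v\in\FF_q^d$ at its internal nodes, some $M\in\FF_q^l$ satisfies all but at most $e$ of the scalar equations in the system $G_vM=z_v$.
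\end{prop}
\begin{proof}See Appendix~\ref{app:rank}.\end{proof}

\noindent\textbf{Encoding:} Encoder 1 sets $z_{1v}=x_a$ at a thin node $v$ whose child has label $a$, and $z_{1v}=0$ at a branching node. Encoder 2 defines $z_{2v}$ from $B$ in the same way, using $y_a$. Encoder $j$ chooses $M_j$ by Proposition~\ref{prop:rank}. It lists the residuals $\Delta_{jv}=z_{jv}-G_vM_j$ in depth-first order. This list has at most $e$ nonzero scalar entries, so it takes $O(e\log(lq))=O(k\ell^{2/3})$ bits. Let $P_j$ be the skeleton together with this list, written as a vector of fixed length over $\FF_q$. Define
\[
h_1(A)=(M_1,P_1,0),\qquad h_2(B)=(M_2,0,P_2).
\]
The dimension is $l+O(k\ell^{2/3})$, which by \eqref{eq:l} is as claimed.

\noindent\textbf{Decoding:} The decoder finds the nodes common to the two forests, level by level. For each it keeps the full prefix and its place in both skeletons. The common roots are read from $P_1$ and $P_2$. At a common internal node $v$ it computes
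\[
G_v(M_1\oplus M_2)\oplus\Delta_{1v}\oplus\Delta_{2v}=z_{1v}\oplus z_{2v}.
\]
If $v$ is thin in both forests, this is $x_a\oplus y_b$. By \eqref{eq:sumfree} it shows whether $a=b$, and gives $a$ if so. If $v$ is thin in exactly one forest, it is $x_a$ or $y_b$ and gives that label, while the labels in the other forest are in its skeleton. If $v$ is branching in both, all labels are in the skeletons. In each case the decoder finds every common child of $v$. The common leaves are the elements of $A\cap B$.

\noindent\textbf{Prime fields:} The map $h_1$ is injective on sets of size $k$, so $p\ge\binom nk$. Conversely, read the coordinates of an embedding in $\FF_q^m$ as digits in base $2q$. Addition produces no carries, so this gives an embedding in $\FF_p$ for any prime $p\in[(2q)^m,2(2q)^m]$. The least such prime therefore satisfies
\[
\limsup_{\ell\to\infty}\frac{\log p}{k\ell}\le\frac{\log(2q)}{\log\theta_q}\qquad\text{for every }q.
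\]
Letting $q\to\infty$ and using $\log\binom nk=k\ell+O(k)$ finishes the proof.

\section{Proof of Theorem~\ref{thm:entropy}}\label{sec:entropy}
In any block embedding both maps are injective. Indeed, if $h_2(B)=h_2(B')$, then pairing with $B$ and with $B'$ gives $B=B\cap B'=B'$.

\noindent\textbf{Upper bound:} Apply Theorem~\ref{thm:cap} with $k=\lceil(1+1/L)\eps n\rceil$. Give each encoder $n+1$ further coordinates of its own, which are zero if its set has at most $k$ elements. An encoder with a larger set writes a flag and its indicator vector there, and zeros elsewhere. By injectivity, the sum then reveals both sets. So all subsets are embedded. The new coordinates have entropy at most $2+2nP(|A|>k)=o(n)$. Letting $n\to\infty$ gives $E_q(\eps)\le(\gamma_q+o(1))\eps L$.

\noindent\textbf{Lower bound:} For independent $X,Y$ in $\FF_q^m$, put $\mathrm d(X,Y)=H(X\oplus Y)-\frac12H(X)-\frac12H(Y)$. This is the entropic Ruzsa distance between $X$ and $-Y$. By the theorem of Gowers, Green, Manners and Tao \cite[Theorem~1.3]{GGMT}, there are a constant $K_q$ depending only on $q$, and a subspace $V$, such that
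\[
\mathrm d(X,U_V)\le K_q\,\mathrm d(X,Y),\qquad \mathrm d(Y,U_V)\le K_q\,\mathrm d(X,Y),
\]
where $U_V$ is uniform on $V$.

Take $X=h_1(A)$ and $Y=h_2(B)$. Both have entropy $H(A)=nh_b(\eps)$. Write $\Gamma=\mathrm d(X,Y)=H(X\oplus Y)-H(A)$, and let $\pi$ be the quotient map modulo $V$. Since $H(X\oplus U_V)=H(\pi X)+\log|V|\ge H(A)$, and likewise for $Y$, we obtain
\begin{equation}\label{eq:pfr}
H(\pi X)+H(\pi Y)+\log|V|\le H(A)+2K_q\Gamma,\qquad \log|V|\ge H(A)-2K_q\Gamma .
\end{equation}

Consider the sets $A$ with a given value of $(|A|,\pi h_1(A),\pi h_2(A))$. As in Section~\ref{sec:cap}, their pairs $(h_1(A),h_2(A))$ satisfy \eqref{eq:sumfree}. After a translation these pairs lie in $V\times V$, so there are at most $3|V|^{1/\gamma_q}$ of them. Since $h_2(A)$ has the law of $Y$,
\[
H(A)\le\log(3(n+1))+H(\pi X)+H(\pi Y)+\gamma_q^{-1}\log|V| .
\]
The first bound in \eqref{eq:pfr} now gives $(1-\gamma_q^{-1})\log|V|\le2K_q\Gamma+\log(3(n+1))$. The second then gives
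\[
(1-\gamma_q^{-1})H(A)\le4K_q\Gamma+\log(3(n+1)).
\]
Apply this to the product of $s$ copies of the embedding, divide by $s$, and let $s\to\infty$. The logarithmic term disappears, and $\Gamma\ge c_qH(A)$ with $c_q=(1-\gamma_q^{-1})/(4K_q)$. The last assertion of the theorem follows from $\gamma_q\to1$.

\section{Proof of Theorem~\ref{thm:channel}}\label{sec:channel}
We use separate source and channel codes. Let $V_1,V_2$ be independent $\FF_q$-valued variables, each mapped to a channel input, and let $Z$ be the output. By \cite[Lemma~1]{APP} (see \cite{PP} for classical channels), the sum of two independent messages with arbitrary distributions can be decoded at every rate below
\begin{equation}\label{eq:sumrate}
\min\{H(V_1),H(V_2)\}-H(V_1\oplus V_2)+I(V_1\oplus V_2;Z).
\end{equation}
For a covariant channel and uniform $V_j$, this equals $\chi$. For the adder, with $q\ge2D-1$ and $V_j$ uniform on $\{0,\dots,D-1\}$, it equals $\log D$.

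Since $(\Lambda,0,0)\in\mathscr O$, Theorem~\ref{thm:region}(b) gives a source code that uses only the sum link, at rate $(\Lambda+3C/\log q)\eps L$. This proves the first upper bound in (a). It also proves the upper bound in (b), on letting $\eps\to0$ and then $q\to\infty$. For AND, both supports have at most $k=\lceil(\Lambda+1/L)\eps n\rceil$ elements with probability tending to one. Theorem~\ref{thm:cap} then gives the rate $(\gamma_q\Lambda+o(1))\eps L$, which proves the second upper bound in (a).

For the lower bounds, consider any code with $n'$ channel uses. Over a covariant channel it is shiftable, by conjugating each output with a power of $U$. Moreover $I(S_1^nS_2^n;Y)\le n'\chi$. Proposition~\ref{prop:converse} and \eqref{eq:Lambda} give the lower bound in (a). Over the adder the code is shiftable by integer translation, and $I(S_1^n;Y|S_2^n)\le n'\log D$. Proposition~\ref{prop:converse} and symmetry give $\kappa^*\log D\ge\max_jH(S_j)$, which completes (b).

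Finally, recovering $S^n$ requires $nH(S)-o(n)\le I(S^n;Y)$. The right side is at most $n'\chi$ in case (a) and $n'\log(2D-1)$ in case (b). Proposition~\ref{prop:letter} now gives (c).

\appendices
\section{Proof of Propositions}
\subsection{Proof of Proposition~\ref{prop:behrend}}\label{app:behrend}
Let $w=(q+1)/2\ge3$ and $d=\lceil L/\log w\rceil+3$. For small $\eps$ we have $d\le L$. Since $w\ge\sqrt q$ and $\log q\le\sqrt L$, we have $d=O(L/\log q)$. Since $q\le2w$,
\[
d\log q\le d\log w+d\le L+4\log w+d=L+O(L/\log q).
\]
The squared norm takes at most $dw^2$ values on $\{0,\dots,w-1\}^d$. So some sphere centred at the origin contains at least $w^{d-2}/d\ge3/(\eps L)\ge N$ points of this box. Let $\beta_1,\dots,\beta_N$ be distinct points among them, and identify $\FF_q$ with $\{0,\dots,q-1\}$.

Because $2(w-1)=q-1$, the equation in (i) holds modulo $q$ only if it holds over the integers. The midpoint of two distinct points of a sphere is not on the sphere. This proves (i).

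For (ii), let $\tau(g,b)$ consist of the bits $\zeta_i=\mathbf 1\{g_i\ge w\}$, $i\in[d]$, and the integer inner product $\langle g,\beta_b\rangle$. It has at most $2^ddq^2=2^{O(L/\log q)}$ values. The $i$th coordinate of the integer vector $\beta_a+g$ lies among the $q$ consecutive integers starting at $\zeta_iw$. Hence $\beta_a+g$ is determined by $\beta_a\oplus g$ and the tag. So is
\[
\langle\beta_a,\beta_b\rangle=\langle\beta_a+g,\beta_b\rangle-\langle g,\beta_b\rangle .
\]
As $\beta_a$ and $\beta_b$ have the same norm, this equals $\|\beta_b\|^2$ if and only if $a=b$.

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}
Let $\xi_n\to0$ be the error probability. Fix $i\in[n]$ and $s\in\mathcal S_2$. An observer holding $(S_2^n,Y)$ can replace the $i$th letter of $S_2^n$ by $s$, apply the corresponding channel to $Y$, and run the decoder. By independence, the modified pair of sequences has the law of $(S_1^n,S_2^n)$ conditioned on $S_{2i}=s$. So the observer finds $f(S_{1i},s)$ except with probability at most $\xi_n/P(S_2=s)$.

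Data processing and Fano's inequality give $H(f(S_{1i},s)|S_2^nY)=o(1)$, uniformly in $i$ and $s$. Since $f$ is reduced, the values $f(S_{1i},s)$, $s\in\mathcal S_2$, determine $S_{1i}$. By strong subadditivity,
\[
H(S_1^n|S_2^nY)\le\sum_{i,s}H(f(S_{1i},s)|S_2^nY)=o(n).
\]
This is the first bound. For the second,
\begin{align*}
I(S_1^nS_2^n;Y)&\overset{(a)}{\ge}I(F^n;Y)+I(S_1^n;Y|S_2^nF^n)\\
&\overset{(b)}{\ge}nH(F)+nH(S_1|S_2F)-o(n)\\
&\overset{(c)}{=}n\big(H(S_1)+I(S_2;F)\big)-o(n).
\end{align*}
Here (a) is the chain rule, with $F^n$ a function of the sources. Step (b) uses Fano's inequality for $F^n$ and $H(S_1^n|S_2^nF^nY)\le H(S_1^n|S_2^nY)$. Step (c) uses $H(S_1|S_2F)=H(S_1)-H(F|S_2)$.

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}
Choose the entries of all $G_v$ independently and uniformly. Put $e=\lceil(l+k(\ell+2)+1)^{1/2}\rceil$, which is $O(\sqrt{k\ell})$ by \eqref{eq:l}. For a fixed $A$, the stacked matrix has some number $s\le l$ of rows. If its rank is at most $s-e$, then some $e$ rows lie in the span of the other $s-e$. For a given choice of these $e$ rows, this has probability at most $(q^{s-e-l})^e\le2^{-e^2}$.

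There are at most $2^l$ choices of rows, and at most $2^{k(\ell+2)}$ sets $A$ with $|A|\le k$. The union bound is at most $1/2$. Hence some choice of matrices gives rank greater than $s-e$ for every $A$. Solving the equations that belong to a maximal independent set of rows leaves fewer than $e$ equations unsatisfied.

\begin{thebibliography}{99}
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.
\bibitem{NG} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.
\bibitem{KP} D. Krithivasan and S. S. Pradhan, ``Distributed source coding using abelian group codes: A new achievable rate-distortion region,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{PP} A. Padakandla and S. S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' arXiv:1301.5684, 2013.
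\bibitem{APP} T. A. Atif, A. Padakandla, and S. S. Pradhan, ``Computing sum of sources over a classical-quantum MAC,'' arXiv:2103.02082, 2021.
\bibitem{SAPP} M. A. Sohail, T. A. Atif, S. S. Pradhan, and A. Padakandla, ``Unified approach for computing sum of sources over CQ-MAC,'' arXiv:2202.10403, 2022.
\bibitem{AH} R. Ahlswede and T. S. Han, ``On source coding with side information via a multiple-access channel and related problems in multi-user information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{KND} N. Karamchandani, U. Niesen, and S. Diggavi, ``Computation over mismatched channels,'' arXiv:1204.5059, 2012.
\bibitem{Mal} D. Malak, ``Distributed structured matrix multiplication,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{Beh} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci.}, vol.~32, pp.~331--332, 1946.
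\bibitem{CFL} A. K. Chandra, M. L. Furst, and R. J. Lipton, ``Multi-party protocols,'' in \emph{Proc. STOC}, 1983.
\bibitem{LS} N. Linial and A. Shraibman, ``An improved protocol for the Exactly-$N$ problem,'' in \emph{Proc. CCC}, 2021.
\bibitem{DP} M. Dietzfelbinger and R. Pagh, ``Succinct data structures for retrieval and approximate membership,'' in \emph{Proc. ICALP}, 2008.
\bibitem{OKVS} G. Garimella, B. Pinkas, M. Rosulek, N. Trieu, and A. Yanai, ``Oblivious key-value stores and amplification for private set intersection,'' in \emph{Proc. CRYPTO}, 2021.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~1, 1987.
\bibitem{Wil} M. M. Wilde, \emph{Quantum Information Theory}. Cambridge University Press, 2013.
\bibitem{EG} J. S. Ellenberg and D. Gijswijt, ``On large subsets of $\FF_q^n$ with no three-term arithmetic progression,'' \emph{Ann. of Math.}, vol.~185, pp.~339--343, 2017.
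\bibitem{BCC} J. Blasiak, T. Church, H. Cohn, J. A. Grochow, E. Naslund, W. F. Sawin, and C. Umans, ``On cap sets and the group-theoretic approach to matrix multiplication,'' \emph{Discrete Analysis}, 2017:3.
\bibitem{KSS} R. Kleinberg, W. Sawin, and D. E. Speyer, ``The growth rate of tri-colored sum-free sets,'' \emph{Discrete Analysis}, 2018, arXiv:1607.00047.
\bibitem{Peb} L. Pebody, ``Proof of a conjecture of Kleinberg--Sawin--Speyer,'' \emph{Discrete Analysis}, 2018:13.
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244, 2024.
\end{thebibliography}

\end{document}
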